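# Displacement Convexity Does Not Imply Wasserstein Barycenter Convexity: A Strict Hierarchy in Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, a closed family of distributions that contains the $2$-Wasserstein geodesics between its members also contains all of their barycenters. Preservation of a structural property can therefore be checked on pairs. We show that in dimension $d\geq2$ no fixed number of distributions suffices. For every $n\ge2$ we construct a compact family of smooth densities that contains all weighted barycenters of $n$ members but misses a barycenter of $n+1$ members. The family is also convex along generalized geodesics. In particular, the equivalence between displacement convexity and convexity along barycenters, proved by Agueh and Carlier for $d=1$, fails in every higher dimension. We add two positive results. A lower semicontinuous displacement convex functional satisfies Jensen's inequality at a barycenter of points of its domain exactly when that barycenter lies in the closure of the domain. On the line, for $1<p<\infty$ with $p\ne2$, the number of distributions that must be checked is exactly three. Finally, we discuss consequences for iterative and distributed averaging.

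## 1 Introduction

When the observations in a study are probability distributions, a common summary is their Fréchet mean for a transport metric. Let $\mathcal W_p(\mathbb R^d)$, $1<p<\infty$, be the space of distributions with finite $p$th moment, with the Wasserstein metric $W_p$. Given inputs $\mu_1,\dots,\mu_m$ and a probability vector $\lambda$, a *$p$-Wasserstein barycenter* ($p$-WB) is a minimizer of
$$\mathbb F(\nu)=\sum_{i}\lambda_iW_p^p(\mu_i,\nu).$$
If the inputs belong to a statistical model, one wants to know whether their barycenter does too.

### 1.1 Barycenter convexity of finite order

Zobel and Munk [18] call a family *$p$-WB convex* if it contains every $p$-WB of every random distribution supported on it. They compare this with the notions obtained by allowing only two, or only finitely many, inputs. We consider the whole scale in between.

**Definition 1.1.** A set $A\subset\mathcal W_p(\mathbb R^d)$ is *$p$-WB convex of order $n$* if it contains every $p$-WB of at most $n$ of its members, for all weights.

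Order $2$ is *displacement convexity*: $A$ contains all geodesics between its members. Convexity of all orders is *convexity along barycenters*. For $d=1$ and $p=2$ the two coincide [1, Proposition 7.6], and for closed sets they imply $2$-WB convexity [18, Section 6.1]. This is one way to see that univariate log-concavity is preserved. A reduction to pairs, or to any fixed number of inputs, would be particularly useful for $d\ge2$, where there is no quantile formula.

We also use a strengthening of displacement convexity that is standard in the theory of gradient flows [4, Section 9.2]. Write $T_\nu^\mu$ for the quadratic optimal map from $\nu$ to $\mu$.

**Definition 1.2.** A set $A\subset\mathcal W_2(\mathbb R^d)$ of absolutely continuous distributions is *convex along generalized geodesics* if $((1-t)T_\nu^{\mu_0}+tT_\nu^{\mu_1})_\#\nu\in A$ for all $\nu,\mu_0,\mu_1\in A$ and $t\in[0,1]$.

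### 1.2 The hierarchy is strict in higher dimensions

Our main theorem rules out every such reduction.

**Theorem 1.3.** *Let $d\ge2$ and $n\ge2$. There is a compact set $A\subset\mathcal W_2(\mathbb R^d)$ of distributions with smooth, compactly supported densities such that*

*a) $A$ is $2$-WB convex of order $n$,*

*b) $A$ is convex along generalized geodesics, and*

*c) $A$ is not $2$-WB convex of order $n+1$.*

All geodesics and barycenters in this statement are unique. The functional that is $0$ on $A$ and $+\infty$ elsewhere gives the following.

**Corollary 1.4.** *For $d,n\ge2$ there is a lower semicontinuous functional $F$ on $\mathcal W_2(\mathbb R^d)$, convex along every geodesic, for which Jensen's inequality*
$$F(\mu^*)\le\sum_i\lambda_iF(\mu_i)\tag{1}$$
*holds at every $2$-WB $\mu^*$ of at most $n$ inputs and fails at a $2$-WB of $n+1$ inputs.*

Each member of $A$ is a ring of $n+1$ small ellipses. Between the two extreme positions of the ring, the clockwise and anticlockwise matchings have almost the same cost. We tune the family so that one of them wins narrowly. The curvature of the space of ellipses gives the other a gain proportional to $1-|\rho|^2$, where $\rho$ lists the relative weights of the inputs at one extreme. With $m$ such inputs, the largest value of this factor is $1-1/m$, which increases strictly in $m$.

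### 1.3 Jensen's inequality

The next result shows that the domain is the only possible obstruction to (1). Call $F:\mathcal W_2(\mathbb R^d)\to(-\infty,+\infty]$ *weakly displacement convex* if any two points of $\operatorname{dom}F=\{F<\infty\}$ are joined by at least one geodesic along which $F$ is convex.

**Theorem 1.5.** *Let $F$ be lower semicontinuous and weakly displacement convex, and let $\mu^*$ be a $2$-WB of $\mu_1,\dots,\mu_m\in\operatorname{dom}F$. Then (1) holds if and only if $\mu^*\in\overline{\operatorname{dom}F}$.*

### 1.4 The univariate setting

For $p\neq2$, the uniform distributions on intervals, together with the point masses, form a closed set that is $p$-WB convex of order $2$ but not of order $3$ [18, Example 5.1]. On the line, the hierarchy stops there.

**Theorem 1.6.** *Let $1<p<\infty$. A closed set $A\subset\mathcal W_p(\mathbb R)$ is $p$-WB convex if and only if it is $p$-WB convex of order $3$.*

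| Setting | Smallest order implying $p$-WB convexity of closed sets | Source |
|---|---|---|
| $d=1$, $p=2$ | $2$ | [1, 18] |
| $d=1$, $p\neq2$ | $3$ | Theorem 1.6 and [18] |
| $d\ge2$, $p=2$ | none | Theorem 1.3 |

### 1.5 Prior work

Agueh and Carlier [1] introduced convexity along barycenters. They showed that it follows from displacement convexity on the line and verified it on $\mathbb R^d$ for McCann's basic energies, leaving the general case open.

Inequality (1) is known under several additional hypotheses. Sturm [16] proved it in nonpositively curved spaces, and Kim and Pass [11] for a range of energies over manifolds. Paris [13] proved it under a lower curvature bound when $F$ is locally Lipschitz at the barycenter. Han, Liu and Zhu [9] derived it from a gradient flow that starts at the barycenter and satisfies an evolution variational inequality. Theorem 1.5 is close in spirit to their result, but its short proof uses no flow. Under continuity or differentiability assumptions, displacement convexity is known to extend to non-optimal couplings [7, 14].

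The closest negative result is due to Emami and Pass [8], who showed that a barycenter of uniform $N$-point distributions need not be of that form. Aldrigo [2] cites this as separating geodesic from barycentric convexity. That family contains *some* geodesic between any two members, but it already fails Definition 1.1 at order $2$. Indeed, a regular $N$-gon and its rotation by $\pi/N$ have a midpoint with $2N$ atoms. We know of no earlier example that contains all geodesics or consists of densities, and of none that separates higher orders.

Rival matchings between small clusters also underlie the examples of non-unique Karcher means in [3] and [5, Example 2.2]. The quadratic dual potentials in Section 3.2 are those of the Gaussian multi-marginal problem [15, 1].

### 1.6 Statistical applications

The fixed-point iteration [3], gradient descent [17] and stochastic gradient descent [5], with step sizes at most one, all use updates
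$$\nu\mapsto\Big(\beta_0\,\mathrm{id}+\sum_i\beta_iT_\nu^{\mu_i}\Big)_\#\nu\tag{2}$$
with a probability vector $\beta$. Distributed schemes instead average small groups of inputs and then average the results.

Take the $n+1$ inputs from Theorem 1.3 c). A convex combination of optimal maps out of $\nu$ is again optimal, so by b) and induction, (2) preserves $A$. Now consider any procedure that starts from these inputs and combines updates (2) with barycenters of at most $n$ distributions. It never leaves the compact set $A$. Whatever its weights, depth or randomization, it stays a fixed positive distance from the barycenter.

### 1.7 Structure of the paper

Section 2 treats transport between nearly round ellipses. Section 3 defines the family $A$ and analyzes the cost of a coupling. Section 4 proves the main theorem, and Section 5 proves Theorems 1.5 and 1.6. Section 6 lists open questions. Two matrix computations are deferred to the Appendix.

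## 2 Nearly round ellipses

Fix $n\ge2$ and put $k=n+1$. Labels $l$ range over $\mathbb Z_k=\{0,\dots,n\}$. The parameter $\delta>0$ is small depending on $n$. Implied constants depend only on $n$.

Let $U$ be a planar random vector with a smooth, rotation invariant density whose support is the closed unit disc $\mathbb D$. For symmetric positive definite $M,N$, the optimal map from the law of $MU$ to that of $NU$ is the unique positive definite solution $T$ of $TM^2T=N^2$, namely
$$T[M,N]=M^{-1}(MN^2M)^{1/2}M^{-1}.$$

### 2.1 Shapes and segments

Let $B\subset\mathbb R^3$ be the closed ball of radius $2$. We call its points *shapes* and set
$$M(z)=\begin{pmatrix}1+\delta z_1&\delta^3z_3\\ \delta^3z_3&1+\delta z_2\end{pmatrix},\qquad T(w,z)=T[M(w),M(z)].$$
Note that $T(w,0)=M(w)^{-1}$.

**Lemma 2.1.** *There are $\mathbb R^3$-valued maps $v(w,z)$ and $E(w,v)$ such that*
$$T(w,z)=M(v(w,z)),\qquad M(E(w,v))^2=M(v)M(w)^2M(v).$$
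*On any bounded set of arguments, they are jointly smooth in the arguments and in $\delta$ near $0$. At $\delta=0$ they equal $z-w$ and $w+v$.*

The proof is in Appendix A.1. For $w,z',z''\in B$, the *segment* from $z'$ to $z''$ with base $w$ is
$$z(t)=E(w,v_t),\qquad v_t=(1-t)v(w,z')+t\,v(w,z''),\qquad t\in[0,1].$$
It describes a generalized geodesic of ellipses. Segments of tuples $\mathbf z=(z_l)_l\in B^k$ are formed coordinatewise, with a base in $B^k$. A function is *segment convex* if it is convex along every segment.

Put $u_-=(0,-1)$ and $\chi=(\sqrt{1-\delta^6}-1)/\delta$. We mark a stretched and a sheared shape,
$$\mathsf{st}=(1,0,0),\qquad \mathsf{sh}=(0,\chi,1).$$
For both, $|M(z)u_-|=1$. For both, the unique maximizer of $\langle u_-,\cdot\rangle$ on $M(z)\mathbb D$ is
$$y(z)=M(z)^2u_-=(O(\delta^3),-1).\tag{3}$$

Define $\zeta^0=0\in B^k$. For $q=1,\dots,n$, define $\zeta^q\in B^k$ by $\zeta^q_q=\mathsf{st}$ and $\zeta^q_l=\mathsf{sh}$ for $l\ne q$. Let $G_+(\mathbf z)=\sum_l|z_l|^2$ and
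$$G_-(\mathbf z)=\sum_l\big[(z_{l1}+z_{l3}-1)^2+(z_{l2}-\chi z_{l3})^2\big]+\prod_{q=1}^n\sum_l(z_{l3}-\zeta^q_{l3})^2 .$$
Both are nonnegative. The function $G_+$ vanishes exactly at $\zeta^0$, and $G_-$ exactly at $\zeta^1,\dots,\zeta^n$.

**Lemma 2.2.** *Segments stay in $B$. The functions $G_+$ and $z\mapsto|M(z)u|$, $u\in\mathbb R^2$, are segment convex. For some $\eta=\eta(n,\delta)>0$, so is $\eta G_-(\mathbf z)+\sum_l|M(z_l)u_-|$.*

*Proof.* Let $\tau=\dot v_t$. By Lemma 2.1, $z(t)$ is bounded, $\dot z=\tau+O(\delta|\tau|)$ and $\ddot z=O(\delta|\tau|^2)$. Hence $(|z|^2)''=(2+O(\delta))|\tau|^2\ge0$. This proves the claims on $B$ and $G_+$.

Next, $|M(z(t))u|=|Y(t)|$ for the affine curve $Y(t)=M(w)M(v_t)u$, so this function is convex. For $u=u_-$ we have $|Y|=1+O(\delta)$ and $\det(Y,\dot Y)=-\delta^3(\tau_3+O(\delta|\tau|))$. Therefore
$$|Y|''=\frac{\det(Y,\dot Y)^2}{|Y|^3}=\delta^6\big(\tau_3^2+O(\delta|\tau|^2)\big).$$

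The product in $G_-$ involves only third coordinates. So there is $K=K(n)>0$ with $\nabla^2G_-[\tau,\tau]+K\sum_l\tau_{l3}^2\ge|\tau|^2$ on $B^k$, for all $\tau\in(\mathbb R^3)^k$. Along a segment, the second derivative of $G_-+K\delta^{-6}\sum_l|M(z_l)u_-|$ is then at least $(1-O(\delta))|\tau|^2$. Take $\eta=\delta^6/K$. ∎

### 2.2 Mean shapes

**Lemma 2.3.** *For $z^1,\dots,z^m\in B$ and weights $\lambda$, there is a unique $w\in B$, the* mean shape*, with $\sum_i\lambda_iT(w,z^i)=I$. Every segment convex $f$ satisfies $f(w)\le\sum_i\lambda_if(z^i)$. The same holds on $B^k$, with mean shapes formed coordinatewise.*

*Proof.* The maps $v(w,\cdot)$ and $E(w,\cdot)$ are mutually inverse. By Lemma 2.2, $v(w,B)$ is convex, and $f\circ E(w,\cdot)$ is convex on it. Thus $w\mapsto E(w,\sum_i\lambda_iv(w,z^i))$ maps $B$ to itself and has a fixed point by Brouwer's theorem. At a fixed point, $\sum_i\lambda_iv(w,z^i)=0$, which is the required equation, and the inequality for $f$ follows. The solution is unique because $w\mapsto\sum_i\lambda_iv(w,z^i)$ has derivative $-I+O(\delta)$. ∎

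The next lemma isolates the curvature term. It is proved in Appendix A.2.

**Lemma 2.4.** *Let $\sigma\in[0,1]$, let $\rho=(\rho_1,\dots,\rho_n)$ be a probability vector, and put $\rho_0=0$. Let $\mathbf w$ be the mean shape of $\zeta^0,\dots,\zeta^n$ with weights $(1-\sigma,\sigma\rho)$. Then, for each $l$:*

*a) For $z\in\{0,\mathsf{st},\mathsf{sh}\}$, the matrix $T=T(w_l,z)$ satisfies $T_{11}=1+O(\delta)$, $T_{12}=O(\delta^3)$ and $T_{22}=1+O(\delta^6)$.*

*b) With $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,*
$$\sum_q\rho_qT(w_l,\zeta^q_l)M(w_l)=\sum_q\rho_qM(\zeta_l^q)+\tfrac14\sigma\rho_l(1-\rho_l)\delta^5P+O(\delta^6).$$

## 3 Necklace distributions

### 3.1 The family

Let $\alpha=\pi/k\le\pi/3$, and let $R$ be the rotation by $2\alpha$. Put
$$a_-=(1,0),\qquad a_+=(\cos\alpha,\sin\alpha),\qquad u_+=(-\sin\alpha,\cos\alpha).$$
Then $u_\pm$ are the outer normals of the sector spanned by $a_\pm$. Fix $\theta$ and $\sigma_0\in(0,1)$, depending only on $n$, with
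$$1-\frac1{n-1}<\theta<\sigma_0\Big(1-\frac1n\Big).\tag{4}$$
Define
$$s=\frac1k\sum_l\Big[\langle u_+,M(\zeta^q_l)u_+\rangle+1-2\langle u_+,y(\zeta^q_l)\rangle\Big],\qquad \kappa=\frac{\sin2\alpha}{4k},\qquad \omega=\frac{s-\kappa\theta\delta^5}{4\sin\alpha}.\tag{5}$$
The number $s$ does not depend on $q\in\{1,\dots,n\}$. It equals $2+2\cos\alpha+O(\delta)$, so $\omega>0$.

The last parameter, $\varepsilon>0$, is small depending on $n$ and $\delta$. For $a$ on the chord $[a_-,a_+]$ and $\mathbf z\in B^k$, define the *necklace*
$$\mu(a,\mathbf z)=\frac1k\sum_l\operatorname{Law}\big(R^l(a+\varepsilon M(z_l)U)\big).$$
Its support consists of $k$ disjoint ellipses, the *beads*. Each point of the support has a unique representation
$$x=R^\ell X,\qquad X=a+\varepsilon y,\qquad y\in M(z_\ell)\mathbb D.\tag{6}$$
We call $\ell$ the label of $x$. The *clearances* of bead $l$ are
$$c_l^-=-\varepsilon^{-1}\langle u_-,a\rangle-|M(z_l)u_-|,\qquad c_l^+=-\varepsilon^{-1}\langle u_+,a\rangle-|M(z_l)u_+|+\varepsilon\omega .$$
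Let $\Theta$ be the set of pairs $(a,\mathbf z)$ such that, for both signs,
$$c^\pm_l\ge0\quad\text{for all }l,\qquad\sum_lc_l^\pm\ge\eta\,G_\pm(\mathbf z).\tag{7}$$
Our family is $A=\{\mu(a,\mathbf z):(a,\mathbf z)\in\Theta\}$. It is compact, and its members have smooth, compactly supported densities. For a member of $A$, the points (6) satisfy
$$\langle u_-,X\rangle\le0,\qquad\langle u_+,X\rangle\le\varepsilon^2\omega.\tag{8}$$

By Lemma 2.2, $\Theta$ is preserved when $a$ is interpolated linearly and $\mathbf z$ along a segment. By Lemma 2.3, it is preserved when the centers $a$ are averaged and the shapes are replaced by their mean shape.

### 3.2 The slack of a coupling

Let $\mu_i=\mu(a_i,\mathbf z^i)$ be members of $A$ with positive weights $\lambda_i$. Bars denote $\lambda$-averages.

We use the following facts about absolutely continuous inputs [1, Sections 3 and 4]. The $2$-WB is unique. The minimum of $\mathbb F$ equals the minimum of $\int\sum_i\lambda_i|x_i-\bar x|^2\,d\gamma$ over couplings $\gamma$ of the inputs. Under an optimal coupling, $\bar x$ is distributed as the barycenter.

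Let $\mathbf w$ be the mean shape of the $\mathbf z^i$, and put $T_{il}=T(w_l,z^i_l)$. The *beadwise coupling* $\gamma_0$ is the joint law of
$$x_i=R^L\big(a_i+\varepsilon T_{iL}M(w_L)U\big),$$
where $L$ is uniform on $\mathbb Z_k$ and independent of $U$. Under $\gamma_0$, the law of $\bar x$ is $\mu(\bar a,\mathbf w)\in A$.

For an arbitrary tuple $x$ in the product of the supports, define $\ell_i,X_i,y_i$ by (6). Put
$$f_i(x_i)=\langle\bar a,X_i\rangle-\tfrac12|\bar a|^2+\tfrac12\varepsilon^2\langle y_i,T_{i\ell_i}^{-1}y_i\rangle,\qquad D(x)=\sum_i\lambda_if_i(x_i)-\tfrac12|\bar x|^2 .$$
The *slack* $D$ differs from half the cost by functions of single variables. Hence a coupling is optimal exactly when it minimizes $\int D\,d\gamma$.

For each label $l$ occurring in $x$, define $\xi_l$ by
$$\sum_{i:\ell_i=l}\lambda_iT_{il}\,\xi_l=\sum_{i:\ell_i=l}\lambda_iy_i .\tag{9}$$
These vectors are bounded, since all $T_{il}$ are close to $I$.

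**Lemma 3.1.** *We have*
$$2D=\varepsilon^2V+\sum_{(i,j):\,\ell_i\ne\ell_j}\lambda_i\lambda_j\big(\Gamma_{ij}+\varepsilon^2H_{ij}\big),$$
*where $V=\sum_i\lambda_i\big|T_{i\ell_i}^{-1/2}(y_i-T_{i\ell_i}\xi_{\ell_i})\big|^2$ and*
$$\Gamma_{ij}=\langle X_i,X_j\rangle-\langle x_i,x_j\rangle,\qquad H_{ij}=\langle y_i,T_{j\ell_i}\xi_{\ell_i}-y_j\rangle .$$
*In particular, $D\ge0$ when all labels agree, and $D=0$ on the support of $\gamma_0$.*

*Proof.* Since $\bar X=\bar a+\varepsilon\bar y$,
$$2D=|\bar X|^2-|\bar x|^2+\varepsilon^2\Big(\sum_i\lambda_i\langle y_i,T_{i\ell_i}^{-1}y_i\rangle-|\bar y|^2\Big).$$
The first difference is $\sum_{i,j}\lambda_i\lambda_j\Gamma_{ij}$, and $\Gamma_{ij}=0$ for equal labels.

Let $Y_l$ be the right side of (9). Expanding the squares in $V$ gives $\sum_i\lambda_i\langle y_i,T_{i\ell_i}^{-1}y_i\rangle=V+\sum_l\langle Y_l,\xi_l\rangle$. The bracket therefore equals $V+\sum_l\langle Y_l,\xi_l-\bar y\rangle$. Finally, (9) and $\sum_j\lambda_jT_{jl}=I$ give $\xi_l-\bar y=\sum_{j:\ell_j\ne l}\lambda_j(T_{jl}\xi_l-y_j)$. ∎

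### 3.3 Contacts between neighboring beads

Different labels can be cheap only for points near opposite edges of the sector.

**Lemma 3.2.** *Let $\ell_i\ne\ell_j$. Then $\Gamma_{ij}\ge-2\omega\sin\alpha\,\varepsilon^2(1+2\varepsilon)$. If $\Gamma_{ij}\le\varepsilon^{3/2}$, then, after possibly exchanging $i$ and $j$,*
$$\ell_j=\ell_i+1,\qquad\langle u_+,X_i\rangle=O(\varepsilon^{3/2}),\qquad\langle u_-,X_j\rangle=O(\varepsilon^{3/2}).\tag{10}$$

*Proof.* We have $\frac12\le|X_i|\le1+2\varepsilon$. By (8), the polar angle $\varphi_i$ of $X_i$ lies in $[0,\alpha+O(\varepsilon^2)]$. Assume $\varphi_i\ge\varphi_j$, and let $h\in\{1,\dots,k-1\}$ represent $\ell_j-\ell_i$. Then
$$\Gamma_{ij}=2|X_i||X_j|\sin(h\alpha)\sin(h\alpha-\varphi_i+\varphi_j).\tag{11}$$
For $h\ge2$ this exceeds a positive constant. For $h=1$, the lower bound follows from
$$|X_i|\sin(\alpha-\varphi_i+\varphi_j)\ge|X_i|\sin(\alpha-\varphi_i)=-\langle u_+,X_i\rangle\ge-\varepsilon^2\omega .$$
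If $\Gamma_{ij}\le\varepsilon^{3/2}$, then $h=1$ and $(\alpha-\varphi_i)+\varphi_j=O(\varepsilon^{3/2})$. Both summands are at least $-O(\varepsilon^2)$, which gives (10). ∎

We next compute the values that $H_{ij}$ and $H_{ji}$ take at such contacts.

**Lemma 3.3.** *Let $\sigma,\rho,\mathbf w$ be as in Lemma 2.4. Let $\mathcal C_l$ be the convex hull of the two pairs $(T(w_l,z),y(z))$, $z\in\{\mathsf{st},\mathsf{sh}\}$. For each $q\ge1$ and each $l$, choose any $(\tilde T,\tilde y)\in\mathcal C_{l+1}$, put $\xi=\tilde T^{-1}\tilde y$, and define*
$$H^+_{ql}=\big\langle u_+,\,T(w_l,\zeta^q_l)M(w_l)u_+-y(\zeta^q_{l+1})\big\rangle,\qquad H^-_{ql}=\big\langle y(\zeta^q_{l+1}),\,M(w_{l+1})^{-1}\xi-u_+\big\rangle.$$
*Then, uniformly in these choices, $\xi=u_-+O(\delta^3)$ and*
$$\frac1k\sum_{l,q}\rho_q(H^+_{ql}+H^-_{ql})=s-\kappa\sigma(1-|\rho|^2)\delta^5+O(\delta^6).$$

*Proof.* The estimates in Lemma 2.4 a) pass to convex combinations and inverses. Matrices satisfying them preserve the form $(O(\delta^3),-1+O(\delta^6))$ of a vector. By (3), both $\xi$ and $M(w_{l+1})^{-1}\xi$ have this form. Hence
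$$H^-_{ql}=1-\langle u_+,y(\zeta^q_{l+1})\rangle+O(\delta^6).$$
For $H^+_{ql}$, use Lemma 2.4 b), together with $\langle u_+,Pu_+\rangle=-\sin2\alpha$ and $\sum_l\rho_l(1-\rho_l)=1-|\rho|^2$. ∎

## 4 Main theorem

We show that the beadwise coupling is always optimal for at most $n$ inputs, and then exhibit $n+1$ inputs for which it is not.

### 4.1 At most $n$ inputs

**Lemma 4.1.** *Let $\delta$, and then $\varepsilon$, be small enough. For any $m\le n$ members of $A$ and any positive weights, all labels agree almost surely under every optimal coupling.*

*Proof.* Fix $\delta$ and suppose that the claim fails along a sequence $\varepsilon\to0$. The inputs, the weights and the optimal coupling $\gamma$ all depend on $\varepsilon$. Put
$$d_{ij}=\gamma(\ell_i\ne\ell_j),\qquad N=\sum_{i,j}\lambda_i\lambda_jd_{ij}>0,\qquad p_{ij}=\lambda_i\lambda_jd_{ij}/N .$$
Let $\mathbb P$ be the law of a triple $(\mathbf i,\mathbf j,x)$ given by $N^{-1}\lambda_i\lambda_j\mathbf 1\{\ell_i\ne\ell_j\}\gamma(dx)$. It is symmetric in the two indices, and $(\mathbf i,\mathbf j)=(i,j)$ has probability $p_{ij}$. Since $\int D\,d\gamma\le\int D\,d\gamma_0=0$, Lemma 3.1 gives
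$$\mathbb E\big[\varepsilon^{-2}\Gamma_{\mathbf{ij}}+H_{\mathbf{ij}}\big]\le0.\tag{12}$$
Pass to a subsequence along which $m$ is constant and $\lambda_i,a_i,\mathbf z^i,\mathbf w,p_{ij}$ converge. Stars denote the limits.

*Step 1: only marked shapes contribute.* The $H_{ij}$ are bounded. By (12) and Lemma 3.2, $\mathbb E|\Gamma_{\mathbf{ij}}|=O(\varepsilon^2)$. Hence $\Gamma_{\mathbf{ij}}\le\varepsilon^{3/2}$ with probability tending to one.

Consider a pair with $p^*_{ij}>0$. By Lemma 3.2, we can order it so that $a_i^*=a_+$ and $a_j^*=a_-$. Then (10) holds with probability tending to one under $\gamma(\,\cdot\mid\ell_i\ne\ell_j)$.

Both labels are uniform under $\gamma$. They therefore have the same law given $\ell_i\ne\ell_j$. By (10), this law is asymptotically shift invariant, so it tends to the uniform law.

Now observe that
$$-\varepsilon^{-1}\langle u_-,X_j\rangle=c^-_{\ell_j}+\big(|M(z^j_{\ell_j})u_-|-\langle u_-,y_j\rangle\big)$$
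is a sum of two nonnegative terms. Every label occurs with probability tending to $1/k$, so all clearances $c_l^-$ of $\mu_j$ tend to $0$. By (7), $\mathbf z^{j*}=\zeta^{q(j)}$ for some $q(j)\ge1$. The second term shows that $y_j-y(\zeta^{q(j)}_{\ell_j})\to0$ in conditional probability. In the same way, $\mathbf z^{i*}=\zeta^0$ and $y_i\to u_+$.

Let $I_+$ and $I_-$ be the sets of first and second members of these ordered pairs. They are disjoint and nonempty, so $|I_-|\le n-1$.

*Step 2: the limiting weights.* The $d_{ij}$ satisfy the triangle inequality. Multiplying $d_{jj'}\le d_{ij}+d_{ij'}$ by $\lambda_j\lambda_{j'}$ and summing gives $\lambda_i\le2\sum_jp_{ij}$. So $\lambda^*$ vanishes outside $I_+\cup I_-$. Define
$$\sigma=\sum_{j\in I_-}\lambda_j^*,\qquad\rho_q=2\sum_{i\in I_+}\ \sum_{j\in I_-:\,q(j)=q}p^*_{ij}.$$
Then $\rho$ is a probability vector with at most $n-1$ nonzero entries. Hence
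$$1-|\rho|^2\le1-\frac1{n-1}.\tag{13}$$
For $j,j'\in I_-$, the triangle inequality also gives $|\lambda_{j'}p_{ij}-\lambda_jp_{ij'}|\le p_{jj'}\to0$. Summing over $i\in I_+$ and $j'\in I_-$ yields $\lambda_j^*=2\sigma\sum_{i\in I_+}p^*_{ij}$. Thus $\mathbf w^*$ is the mean shape of $\zeta^0,\dots,\zeta^n$ with weights $(1-\sigma,\sigma\rho)$. This includes the cases $\sigma=0$ and $\sigma=1$.

*Step 3: the vectors $\xi_l$.* Write $l=\ell_{\mathbf i}$. Given $(x,\mathbf j,l)$, the index $\mathbf i$ is distributed on $\{i:\ell_i=l\}$ with probabilities proportional to $\lambda_i$. So (9) reads
$$\xi_{l}=\mathbb E[T_{\mathbf il}\mid x,\mathbf j,l]^{-1}\,\mathbb E[y_{\mathbf i}\mid x,\mathbf j,l].$$
We apply Step 1 to the bounded pair $(T_{\mathbf il},y_{\mathbf i})$.

- On $\{\mathbf j\in I_-\}$, its distance to $(M(w_l^*)^{-1},u_+)$ tends to $0$ in probability.
- On $\{\mathbf j\in I_+\}$, its distance to the set $\mathcal C_l$ of Lemma 3.3, formed with $\mathbf w^*$, tends to $0$ in probability.

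The distance to a convex set is a convex function, so both statements pass to the conditional expectation. Up to errors that vanish in probability, $\xi_l$ equals $M(w_l^*)u_+$ in the first case. In the second case it equals $\tilde T^{-1}\tilde y$ for some $(\tilde T,\tilde y)\in\mathcal C_l$.

*Step 4: contradiction.* Each of the two events in Step 3 has probability tending to $\frac12$. On the first, $H_{\mathbf{ij}}$ is asymptotically $H^+_{ql}$ with $(q,l)=(q(\mathbf j),\ell_{\mathbf i})$. On the second, it is asymptotically of the form $H^-_{ql}$ with $(q,l)=(q(\mathbf i),\ell_{\mathbf j})$. In both cases, Step 1 shows that the law of $(q,l)$ tends to the product of $\rho$ and the uniform law. By Lemma 3.3,
$$2\,\mathbb E H_{\mathbf{ij}}=s-\kappa\sigma(1-|\rho|^2)\delta^5+O(\delta^6)+o(1).$$
By Lemma 3.2 and (5),
$$2\varepsilon^{-2}\,\mathbb E\Gamma_{\mathbf{ij}}\ge-s+\kappa\theta\delta^5-o(1).$$
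Inserting these in (12) gives $\kappa\delta^5\big(\theta-\sigma(1-|\rho|^2)\big)\le O(\delta^6)$. For small $\delta$, this contradicts (4) and (13). ∎

### 4.2 A configuration of $n+1$ inputs

Choose $a_0$ and $a_1=\dots=a_n$ on the chord so that $\langle u_+,a_0\rangle=-\varepsilon+\varepsilon^2\omega$ and $\langle u_-,a_1\rangle=-\varepsilon$. Put $\mu_q=\mu(a_q,\zeta^q)$ for $0\le q\le n$.

For $\mu_0$, all $c_l^+$ and $G_+$ vanish, while the $c_l^-$ are positive of order $1/\varepsilon$. For $q\ge1$, the same holds with the signs exchanged. Hence all $\mu_q$ belong to $A$. Take the weights $\lambda_0=1-\sigma_0$ and $\lambda_q=\sigma_0/n$ for $q\geq1$.

**Lemma 4.2.** *Let $\delta$, and then $\varepsilon$, be small enough. For these inputs, $\gamma_0$ is not optimal.*

*Proof.* For $l\in\mathbb Z_k$, let $x^{(l)}$ be the tuple
$$x_0=R^l(a_0+\varepsilon u_+),\qquad x_q=R^{l+1}\big(a_q+\varepsilon y(\zeta^q_{l+1})\big),\quad q\ge1.$$
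Here $\langle u_+,X_0\rangle=\varepsilon^2\omega$ and $\langle u_-,X_q\rangle=0$. By (11), $\Gamma_{0q}=-2\omega\sin\alpha\,\varepsilon^2(1+O(\varepsilon))$.

We have $\xi_l=M(w_l)u_+$, and $\xi_{l+1}$ has the form required in Lemma 3.3. So $H_{0q}=H^+_{ql}$ and $H_{q0}=H^-_{ql}$. The term $i=0$ of $V$ vanishes. For $q\ge1$, both $y_q$ and $T_{q,l+1}\xi_{l+1}$ equal $u_-+O(\delta^3)$, so $V=O(\delta^6)$. Lemmas 3.1 and 3.3 and condition (4) now give
$$\frac2{k\varepsilon^2}\sum_lD(x^{(l)})=\sigma_0(1-\sigma_0)\kappa\delta^5\Big(\theta-\sigma_0\big(1-\tfrac1n\big)\Big)+O(\delta^6)+O(\varepsilon)<0.\tag{14}$$

Suppose that $\gamma_0$ is optimal. By multi-marginal duality for a continuous cost on compact sets [10], there are functions $g_i$ with $\sum_i\lambda_ig_i(x_i)\ge\frac12|\bar x|^2$ on the product of the supports, with equality $\gamma_0$-almost everywhere. Replacing each $g_i$ in turn by the smallest admissible function makes them Lipschitz. Equality then holds on the whole support of $\gamma_0$.

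Every interior point $x_i$ of a bead belongs to a tuple in that support. If $g_i$ is differentiable there, then
$$\nabla g_i(x_i)=\bar x=R^{\ell_i}\big(\bar a+\varepsilon T_{i\ell_i}^{-1}y_i\big)=\nabla f_i(x_i).$$
So $g_i-f_i$ equals a constant $b_{il}$ on bead $l$. Equality on the support of $\gamma_0$ gives $\sum_i\lambda_ib_{il}=0$ for each $l$.

The dual constraint now reads $D(x)+\sum_i\lambda_ib_{i\ell_i}\ge0$. Sum it over the $k$ tuples $x^{(l)}$. Each bead of each input occurs exactly once, so the constants cancel. We obtain $\sum_lD(x^{(l)})\ge0$, contradicting (14). ∎

### 4.3 Proof of Theorem 1.3

First let $d=2$. Choose $\delta$ and then $\varepsilon$ so that Lemmas 4.1 and 4.2 apply.

a) For at most $n$ inputs, Lemmas 4.1 and 3.1 give $\int D\,d\gamma\ge0$ for an optimal $\gamma$. Hence $\gamma_0$ is optimal, and the barycenter is $\mu(\bar a,\mathbf w)\in A$.

b) By Lemma 4.1 with $m=2$, the optimal map from $\mu(a,\mathbf w)\in A$ to $\mu(a',\mathbf z)\in A$ preserves labels. Its restriction to each bead is optimal, so it is
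$$R^l(a+\varepsilon y)\mapsto R^l\big(a'+\varepsilon T(w_l,z_l)y\big).$$
A generalized geodesic therefore moves the center linearly and the shapes along a segment. It stays in $A$ by Section 3.1.

c) Suppose that the barycenter $\nu$ of the inputs in Section 4.2 lies in $A$. The coupling $\gamma=(T_\nu^{\mu_0},\dots,T_\nu^{\mu_n})_\#\nu$ has cost at most $\mathbb F(\nu)$, so it is optimal. By b), its labels agree, and so $\int D\,d\gamma\ge0$. Then $\gamma_0$ is optimal too, contradicting Lemma 4.2.

For $d>2$, take $\{\mu\otimes\vartheta:\mu\in A\}$, where $\vartheta$ is a fixed distribution on $\mathbb R^{d-2}$ with a smooth, compactly supported density. The optimal maps have the form $T\times\mathrm{id}$. Projection onto $\mathbb R^2$ does not increase $W_2$, so the barycenters have the form $\mu^*\otimes\vartheta$. All three properties carry over. ∎

## 5 Settings in which a low order suffices

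### 5.1 Proof of Theorem 1.5

If (1) holds, then $\mu^*\in\operatorname{dom}F$. Conversely, let $\mu^*\in\overline{\operatorname{dom}F}$. Replacing $F$ by $\max(F,c)-c$ with $c=\min_iF(\mu_i)$, we may assume $F\ge0$. Write $\bar F=\sum_i\lambda_iF(\mu_i)$.

We claim that, for any inputs in $\operatorname{dom}F$, any weights and any $e>0$, some $\nu\in\operatorname{dom}F$ satisfies
$$F(\nu)\le\bar F+e,\qquad\mathbb F(\nu)\le\inf_{\operatorname{dom}F}\mathbb F+e.\tag{15}$$
The idea is to take one small step towards a random input, as in [16, 5].

Let $t\in(0,1)$ and $L=F+t^{-1/2}\mathbb F$. Choose $\nu$ with $L(\nu)\le\inf L+t^2$. Join $\nu$ to each $\mu_i$ by a geodesic along which $F$ is convex. Geodesics are induced by optimal couplings [4, Theorem 7.2.2]. After gluing these, we may write their time-$t$ points as $\nu_i=\operatorname{Law}(Z+tV_i)$, where $Z\sim\nu$ and $(Z,Z+V_i)$ couples $\nu$ and $\mu_i$ optimally. Then
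$$\sum_i\lambda_i\mathbb F(\nu_i)\le\sum_{i,j}\lambda_i\lambda_j\,\mathbb E|V_j-tV_i|^2=(1+t^2)\mathbb F(\nu)-2t\,\mathbb E|\bar V|^2 .$$
Together with the convexity of $F$, this gives
$$L(\nu)-t^2\le\sum_i\lambda_iL(\nu_i)\le L(\nu)-t\big(F(\nu)-\bar F\big)+t^{3/2}\mathbb F(\nu).$$
Thus $F(\nu)\le\bar F+t+\sqrt t\,\mathbb F(\nu)$. The choice of $\nu$ also gives $\mathbb F(\nu)\le\mathbb F(\nu')+\sqrt t\,(F(\nu')+t^2)$ for every $\nu'\in\operatorname{dom}F$. Letting $t\to0$ proves (15).

Now take $\nu'\in\operatorname{dom}F$ and $\beta\in(0,1)$. Add $\nu'$ as an input with weight $\beta$, multiply the other weights by $1-\beta$, and apply (15) with $e=\beta^2$. Since $\mu^*\in\overline{\operatorname{dom}F}$, the resulting $\nu$ satisfies
$$(1-\beta)\mathbb F(\nu)+\beta W_2^2(\nu,\nu')\le(1-\beta)\mathbb F(\mu^*)+\beta W_2^2(\mu^*,\nu')+\beta^2 .$$
Using $\mathbb F(\nu)\ge\mathbb F(\mu^*)$, we obtain
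$$W_2^2(\nu,\nu')\le W_2^2(\mu^*,\nu')+\beta,\qquad F(\nu)\le\bar F+\beta F(\nu')+\beta^2 .$$
Let $\nu'\to\mu^*$, and let $\beta\to0$ so fast that $\beta F(\nu')\to0$. Then $\nu\to\mu^*$, and lower semicontinuity gives (1). ∎

### 5.2 Proof of Theorem 1.6

Only sufficiency needs a proof. Let $C\subset L^p(0,1)$ be the closed set of quantile functions of members of $A$. Put $\psi(x)=\operatorname{sgn}(x)|x|^{p-1}$. By [6, Theorem 5.1], the $p$-WB of inputs with quantile functions $Q_i$ has as quantile function their pointwise *$p$-mean*, the solution $Q$ of $\sum_i\lambda_i\psi(Q_i-Q)=0$. The $p$-means of two functions run through their convex combinations, so $C$ is convex.

Let $Q_1,\dots,Q_m\in C$. By reflexivity, some $Z\in C$ minimizes $\sum_i\lambda_i\|Q_i-Z\|_p^p$ over $C$. Let $K_0=\bigcup_{r>0}r(C-Z)$, an increasing union, and let $K$ be its closure. We claim that $K$ is closed under
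$$V\oplus W=\psi^{-1}\big(\psi(V)+\psi(W)\big).$$

For $V,W\in K_0$, let $S_t$ be the $p$-mean of $0,V,W$ with weights proportional to $1,t^{p-1},t^{p-1}$. Since $p$-means commute with translations and dilations, convexity of order $3$ gives $S_t\in K_0$. Moreover,
$$S_t/t=(V-S_t)\oplus(W-S_t),\qquad|S_t|\le\max(|V|,|W|).$$
So $|S_t|/t$ is bounded by a constant multiple of $\max(|V|,|W|)$. As $t\to0$, it follows that $S_t\to0$ pointwise and $S_t/t\to V\oplus W$ in $L^p$. Hence $V\oplus W\in K$. The operation $\oplus$ is continuous on $L^p\times L^p$, which proves the claim.

Consequently, $H=\psi^{-1}\big(\sum_i\lambda_i\psi(Q_i-Z)\big)$ lies in $K$. The first-order condition at $Z$ says that $\int\psi(H)V\le0$ for all $V\in K$. Taking $V=H$ gives $H=0$. So $Z$ is the $p$-mean of the $Q_i$.

Thus $A$ is $p$-WB convex of every finite order. Since $A$ is closed, consistency of barycenters [12, Theorem 3] extends this to arbitrary random inputs, as shown in [18, Section 6.1]. ∎

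## 6 Discussion

For $d\ge2$, a proof that a closed family is preserved by barycenters must use more than its behavior on boundedly many inputs, even if the family is convex along generalized geodesics. Theorem 1.5 shows that the corresponding question for functionals depends only on where the barycenters lie relative to the domain.

Three questions remain open here. Our distributions have disconnected supports, and we do not know whether order $2$ suffices for closed families whose members are all log-concave. The distance from the missing barycenter to $A$ is positive but not quantified, and it would be useful to know how large it can be relative to the diameter of $A$. Finally, we have not treated $d\ge2$ with $p\ne2$, where the cost no longer splits into pairwise terms.

## Appendix

Conjugation by $\operatorname{diag}(1,-1)$ changes the sign of the off-diagonal entry of a symmetric matrix. It commutes with all matrix operations used below. The diagonal entries of a result are therefore even, and its off-diagonal entry is odd, in the off-diagonal entries of the arguments taken jointly. We refer to this as *parity*.

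### A.1 Proof of Lemma 2.1

The map $(M,N)\mapsto T[M,N]$ is analytic near $(I,I)$, with differential $\dot N-\dot M$ there. By parity, its off-diagonal entry has the form $g_1N_{12}-g_2M_{12}$, where $g_1,g_2$ are analytic and equal to $1$ at $(I,I)$.

Substitute $M=M(w)$ and $N=M(z)$. The off-diagonal entry of $T-I$ is then divisible by $\delta^3$, and the diagonal entries by $\delta$. The quotients are analytic and equal the coordinates of $z-w$ at $\delta=0$. This defines $v$.

The same argument applied to $(M,T)\mapsto(TM^2T)^{1/2}$, whose differential is $\dot M+\dot T$, defines $E$. ∎

### A.2 Proof of Lemma 2.4

Put $r=\rho_l$. In coordinate $l$, the shapes $0,\mathsf{st},\mathsf{sh}$ carry the weights $1-\sigma$, $\sigma r$ and $\sigma(1-r)$. Write $\mathbb E$ for averages with these weights. The three matrices are
$$M_i=\begin{pmatrix}c_i&be_i\\be_i&\sqrt{1-b^2e_i}\end{pmatrix},\qquad c_i=1+\delta x_i,\qquad (x_i,e_i)=(0,0),(1,0),(0,1),$$
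with $b=\delta^3$. For now, treat $b$ as an independent variable.

By the implicit function theorem, $\mathbb E\,T[M_*,M_i]=I$ has a unique solution $M_*$ near $I$, analytic in $(\delta,b,\sigma,r)$. Put $T_i=T[M_*,M_i]$ and $\bar c=\mathbb Ec$. At $b=0$, we have $M_*=\operatorname{diag}(\bar c,1)$ and $T_i=\operatorname{diag}(c_i/\bar c,1)$. By parity, the diagonal entries change by $O(b^2)$, while
$$(M_*)_{12}=b\beta+O(b^3),\qquad(T_i)_{12}=b\tau_i+O(b^3)$$
for bounded coefficients $\beta,\tau_i$. This proves a).

Let $g(c)=c/(1+c)$. The off-diagonal entry of $T_iM_*^2T_i=M_i^2$ gives, at order $b$,
$$\tau_i(1+c_i\bar c)+\beta c_i/g(\bar c)=e_i(1+c_i).$$
We have $1+c\bar c=(1+c)\big(1+(\bar c-1)g(c)\big)$. Hence $\mathbb E\tau=0$ yields
$$\beta=g(\bar c)\,\frac{\mathbb E[eJ]}{\mathbb E[g(c)J]},\qquad J=\frac{1+(\bar c-1)g(\bar c)}{1+(\bar c-1)g(c)} .$$
Since $g(1)=\frac12$, $g'(1)=\frac14$ and $g''(1)=-\frac14$,
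$$J=1-\tfrac14\delta^2\,\mathbb Ex\,(x-\mathbb Ex)+O(\delta^3),\qquad\mathbb E[g(c)J]=g(\bar c)-\tfrac18\delta^2\operatorname{Var}x+O(\delta^3).$$
Therefore
$$\beta=\mathbb Ee+\tfrac14\delta^2\big(\mathbb Ee\operatorname{Var}x-\mathbb Ex\operatorname{Cov}(e,x)\big)+O(\delta^3).$$
As $x^2=x$ and $ex=0$, the bracket equals $\mathbb Ee\,\mathbb Ex=\sigma^2r(1-r)$.

Setting $b=\delta^3$, we obtain
$$M(w_l)=M_*=\mathbb EM_i+\tfrac14\sigma^2r(1-r)\delta^5P+O(\delta^6).$$
The remainder is analytic in $(\delta,\sigma,r)$ and vanishes for $\sigma=0$. It is therefore $O(\sigma\delta^6)$.

Finally, multiply the equation for the mean shape on the right by $M(w_l)$. This gives
$$\sigma\sum_q\rho_qT(w_l,\zeta_l^q)M(w_l)=M(w_l)-(1-\sigma)I.$$
For $\sigma>0$, dividing by $\sigma$ proves b). For $\sigma=0$, we have $w_l=0$ and $T(0,z)=M(z)$, so b) holds without remainder. ∎
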